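\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\dist}{\operatorname{dist}}

\title{A stratified maximum principle for subanalytic implicit control systems under calmness or normal controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

{\bf Abstract.} We study autonomous optimal control problems for implicit systems with bounded controls and velocities. For subanalytic constraints we show that the state space has a stratification on which, once the hidden constraints are added, a bounded slope condition holds along a spanning family of Lipschitz vector fields. From this we derive a maximum principle for $W^{1,1}$ local minima. It requires either that the problem be calm, or that the system be controllable in the normal directions where the trajectory changes stratum. A single bounded adjoint satisfies the Euler and Weierstrass conditions of the current stratum almost everywhere, and a junction condition at every time. No rank or index condition is imposed, and the set of times at which the stratum changes is arbitrary. An example shows that calmness and normal controllability cannot both be dropped.

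\vspace{4pt}{\bf Key Words} Maximum principle, Implicit control systems, Differential algebraic equations, Hidden constraints, Lipschitz stratification, Calmness

\vspace{4pt}{\bf AMS subject classification:} 49K21, 49J53, 34A09, 32B20

\section{Introduction}

An implicit control system relates the state, the control and the velocity without solving for the velocity. On a time interval $[t_0,t_1]$ the associated optimal control problem is
\begin{eqnarray*}
(P_{ICS})\qquad \min && \int_{t_0}^{t_1}F(x(t),u(t),\dot x(t))\,dt+f(x(t_0),x(t_1))\\
\mbox{s.t.} && \varphi(x(t),u(t),\dot x(t))\in K_\varphi,\quad u(t)\in U\quad\mbox{a.e.},\\
&& (x(t_0),x(t_1))\in S .
\end{eqnarray*}
Here $x(t)\in\R^n$ and $u(t)\in\R^{n_u}$, the sets are closed, and the functions are locally Lipschitz. Differential algebraic equations (DAEs) correspond to $K_\varphi=\{0\}$. A semi-explicit DAE
$$\dot x=\phi(x,y,u),\qquad 0=h(x,y,u)$$
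is included by counting $y$ among the controls. The dynamics enters only through the closed set
$$G:=\{(x,u,v):\ u\in U,\ \varphi(x,u,v)\in K_\varphi\}.$$

Maximum principles for such problems were proved under rank or surjectivity conditions by de Pinho and Vinter \cite{PV}, Devdariani and Ledyaev \cite{DL}, and Clarke and de Pinho \cite{CP}. Li and Ye \cite{LY} allowed singular Jacobians. They assumed the weak basic constraint qualification (WBCQ) and the calmness of the perturbed constraint map. These hypotheses still imply
\begin{equation}\label{aubin}
(\alpha,0,0)\in N_G(x,u,v)\ \Longrightarrow\ \alpha=0,
\end{equation}
which means that the feasible pairs $(u,v)$ depend on $x$ in a pseudo-Lipschitz way. This excludes a nontrivial equation $h(x)=0$, with the hidden constraints that it generates. It also excludes singular points such as the origin for $y^3=x$.

Several theories go beyond (\ref{aubin}). For DAEs of higher index there are necessary conditions under constant rank assumptions \cite{Gerdts,KM}, so that the index does not change along the trajectory. The theory of Dubovitskii and Milyutin admits nonregular inequalities but keeps a full rank condition on the equalities \cite{DO}; see \cite{BC,MO} for recent work on mixed constraints. For dynamics that change from one region to another, the multiprocess and hybrid maximum principles \cite{CV,BBT,BBB} assume finitely many changes. That assumption concerns the unknown minimizer, and it can fail for polynomial data (Example \ref{exfuller}).

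The purpose of this paper is to obtain a maximum principle on the whole time interval when the structure of the system changes in an arbitrary way. We assume that $G$ is bounded over a neighborhood of the trajectory. We consider $W^{1,1}$ local minima, that is, admissible pairs $(x_*,u_*)$ that are optimal among those for which
$$\|x-x_*\|_{1,1}:=|x(t_0)-x_*(t_0)|+\|\dot x-\dot x_*\|_{L^1}$$
is small. There are two main results.

The first is that a substitute for (\ref{aubin}) is automatic when $G$ is subanalytic (Theorem \ref{exist}). The state space can be divided into finitely many manifolds, or strata, on each of which we add the hidden constraint that the velocity be tangent. Then finitely many Lipschitz vector fields span every tangent space, and the reduced system is Lipschitz along them. One constant works for all strata, up to their boundaries. We call such a family a frame.

The second is a maximum principle for any system with a frame (Theorem \ref{main}). It holds if the problem is calm, or if a pointwise normal controllability condition holds where the trajectory changes stratum. The adjoint is bounded, and its components along the frame are Lipschitz in time. This one property replaces all the jump conditions, and it makes sense at tangential contacts and at accumulation points of junctions. The Euler inclusion, the Weierstrass condition and the constancy of the Hamiltonian hold almost everywhere.

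The conditions are tangential. They involve only velocities tangent to the current stratum, and they contain no sign condition on the normal jumps of the adjoint. They therefore do not replace the theory of state inequality constraints where that theory applies.

Several ingredients are borrowed. Reduction by tangency is standard for DAEs \cite{RR}. Calmness of a problem is Clarke's notion \cite{Clarke}. Normal controllability comes from Hamilton--Jacobi theory on stratified domains \cite{BH,BBC}. That (\ref{aubin}) holds at generic states is Ioffe's Sard theorem \cite{Ioffe}. The uniformity near the singular states comes from the Lipschitz stratifications of Mostowski and Parusi\'nski \cite{Mos,Par}.

Section 2 collects the results that we use. Section 3 states the maximum principle. Section 4 constructs frames for subanalytic systems, and Section 5 treats DAEs. Section 6 discusses the two qualifications. The maximum principle is proved in the Appendix.

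\section{Background in variational analysis and subanalytic geometry}

We write $\bar B$ for the closed unit ball and $d_\Omega$ or $d(\cdot,\Omega)$ for the distance to $\Omega$. Matrices carry the operator norm, and $A^+$ is the pseudoinverse of $A$. An arc is an absolutely continuous function. The Fr\'echet normal cone, limiting normal cone and limiting subdifferential are $\hat N_\Omega$, $N_\Omega$ and $\partial$. We use their calculus as in \cite{RW}.

If $\Omega$ lies in a $C^1$ submanifold $\mathcal M$, the definitions give
\begin{equation}\label{inv}
N_\Omega(y)+(T_y\mathcal M)^\perp=N_\Omega(y).
\end{equation}
For closed $\Omega$ we have $\partial d_\Omega(y)\subseteq N_\Omega(y)$ if $y\in\Omega$. If $y\notin\Omega$, every element of $\partial d_\Omega(y)$ is $(y-y')/|y-y'|$ for a nearest point $y'\in\Omega$ \cite[Example 8.53]{RW}.

We need the following case of the theorem of Clarke and de Pinho \cite{CP}, in the form given by Guo and Ye.

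\begin{proposition}[{\cite[Theorem 2.1]{GY}}]\label{mp}
Consider minimizing
$$\int_{t_0}^{t_1}\Lambda(t,y,\dot y)\,dt+\ell(y(t_0),y(t_1))$$
over arcs with $(y,\dot y)\in\mathcal S(t)$ a.e.\ and $(y(t_0),y(t_1))\in\mathcal C$. Here $\Lambda$ is $\mathcal L\times\mathcal B$ measurable, $\mathcal S$ is measurable with closed values, $\ell$ is locally Lipschitz and $\mathcal C$ is closed. Let $\bar y$ be optimal among such arcs with $\|y-\bar y\|_{1,1}\le\varepsilon$ and $|\dot y-\dot{\bar y}|\le R$ a.e., where $\varepsilon,R>0$ are constants.

Suppose that in the region $|y-\bar y(t)|\le\varepsilon$, $|y'-\dot{\bar y}(t)|\le R$, the function $\Lambda(t,y,y')$ is Lipschitz with an integrable constant, and the normals $(\alpha,\beta)$ to $\mathcal S(t)$ satisfy $|\alpha|\le k|\beta|$ for a constant $k$. Then there are $\lambda\in\{0,1\}$ and an arc $\psi$ with $(\lambda,\psi(t))\ne0$ for all $t$ such that, with all data evaluated along $\bar y$,
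$$(\psi(t_0),-\psi(t_1))\in\lambda\partial\ell+N_{\mathcal C},\qquad
\dot\psi\in\co\{\alpha:(\alpha,\psi)\in\lambda\partial\Lambda+N_{\mathcal S(t)}\}\ \mbox{ a.e.}$$
For almost every $t$, the vector $\dot{\bar y}(t)$ maximizes $\langle\psi(t),y'\rangle-\lambda\Lambda(t,\bar y(t),y')$ subject to $(\bar y(t),y')\in\mathcal S(t)$ and $|y'-\dot{\bar y}(t)|<R$.
\end{proposition}

We say \emph{definable} for globally subanalytic. Semialgebraic sets and bounded subanalytic sets are definable. We use cell decomposition, definable choice, uniform finiteness and dimension theory as in \cite{DM}. The one deep fact that we need is the existence of Lipschitz stratifications.

\begin{proposition}[{\cite{Par,NV}}]\label{lip}
Let finitely many definable subsets of a closed ball $\mathcal B\subset\R^N$ be given. There is a finite partition of $\mathcal B$ into definable $C^1$ submanifolds, called pieces, such that each given set is a union of pieces and the following holds. For every $y\in\mathcal B$ and every vector $e$ tangent at $y$ to the piece containing $y$, there is a Lipschitz vector field $V$ on $\mathcal B$, tangent to all pieces, with $V(y)=e$.
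\end{proposition}

The last assertion is a case of the extension property of Lipschitz stratifications. One extends the field that equals $e$ at $y$ and vanishes on the skeleton of lower dimension.

\section{Optimal control problems with implicit control systems}

Write $z=(u,v)\in\R^d$, where $d=n_u+n$. From now on $O\subset\R^n$ is a bounded open set such that
$$G\cap(O\times\R^d)\ \mbox{ is bounded},$$
and the trajectory $x_*$ under study lies in $O$. If $(u_*,\dot x_*)$ is essentially bounded, this can be arranged by intersecting $G$ with a large ball. The hypotheses and conclusions then refer to the truncated set.

\begin{defn}
A \emph{stratification} of $O$ is a chain of relatively closed sets $\emptyset=X_{-1}\subseteq X_0\subseteq\dots\subseteq X_n=O$ such that each \emph{stratum} $\Sigma_j:=X_j\setminus X_{j-1}$ is empty or is a $C^3$ submanifold of dimension $j$.
\end{defn}

Let $T(x)$ be the tangent space at $x$ to the stratum containing $x$, and let $P(x)$ be the orthogonal projection onto it. The reduced system is
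$$Z(x):=\{(u,v):(x,u,v)\in G,\ v\in T(x)\},\qquad G_j:=\{(x,z):x\in\Sigma_j,\ z\in Z(x)\}.$$
The set $G_j$ is closed in $(O\setminus X_{j-1})\times\R^d$. Every arc in $O$ satisfies $\dot x(t)\in T(x(t))$ a.e., because $x^{-1}(\Sigma_j)$ has only countably many isolated points. Thus the reduction loses no admissible pair.

\begin{defn}
A \emph{frame} for the stratification is a Lipschitz map $\Xi:O\to\R^{n\times r}$ such that, for some $\kappa$,
\begin{align}
&\mbox{the range of $\Xi(x)$ is $T(x)$ for every $x\in O$},\label{F1}\\
&|\Xi(x)^T\alpha|\le\kappa|\beta|\quad\mbox{for all $j$, $(x,z)\in G_j$ and $(\alpha,\beta)\in N_{G_j}(x,z)$}.\label{F2}
\end{align}
It has \emph{constant} $\kappa$ if $\kappa$ also bounds $|\Xi|$ and the Lipschitz constant of $\Xi$.
\end{defn}

With one stratum and $\Xi=I$, condition (\ref{F2}) is the bounded slope condition of \cite{CP}. In general $\Xi^+$ is locally Lipschitz on each stratum, since the rank is constant there. Hence $|P(x)\alpha|\le k|\beta|$ over compact subsets of $\Sigma_j$. By the Mordukhovich criterion \cite[Theorem 9.40]{RW}, applied in a chart, $Z$ is pseudo-Lipschitz relative to $\Sigma_j$.

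Given $x_*$, define $j(t)$ by $x_*(t)\in\Sigma_{j(t)}$, and put
$$I_j:=\{t:j(t)=j\},\qquad S_*:=S\cap(\Sigma_{j(t_0)}\times\Sigma_{j(t_1)}).$$
For $Z(x)\neq\emptyset$ let $\sigma(x,\nu):=\max\{\langle\nu,v\rangle:(u,v)\in Z(x)\}$.

\begin{defn}
The problem is \emph{calm} at $(x_*,u_*)$ if there are $K,\varepsilon>0$ such that $(x_*,u_*,\dot x_*)$ minimizes
$$\int_{t_0}^{t_1}F(x,u,v)\,dt+f(x(t_0),x(t_1))+K\big(\|\dot x-v\|_{L^1}+d_S(x(t_0),x(t_1))\big)$$
over all arcs $x$ with $\|x-x_*\|_{1,1}\le\varepsilon$ and all measurable $(u,v)$ with $(x,u,v)\in G$ a.e.
\end{defn}

This is a property of the problem, distinct from the pointwise calmness of the constraint map used in \cite{LY}.

\begin{defn}
\emph{Normal controllability} (NC) holds along $x_*$ if there are no sequences $s_i\to t$ in $[t_0,t_1]$, $x_i\to x_*(t)$ and $\nu_i\to\nu$ such that
$$x_i\in\Sigma_{j(s_i)},\quad Z(x_i)\ne\emptyset,\quad \nu_i\in T(x_i),\quad|\nu_i|=1,$$
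$$\nu\perp T(x_*(t)),\qquad\limsup_i\sigma(x_i,\nu_i)\le0 .$$
\end{defn}

NC requires nothing at a time near which $j(\cdot)$ is constant. At a junction it asks that, within each adjacent stratum visited by the trajectory, the system can advance in every direction normal to the current stratum.

\begin{thm}\label{main}
Let $(x_*,u_*)$ be a $W^{1,1}$ local minimum for $(P_{ICS})$, with $G$ bounded over $O$. Let a stratification of $O$ with a frame $\Xi$ be given. Suppose that the problem is calm at $(x_*,u_*)$, or that NC holds along $x_*$. Then there are $\lambda_0\in\{0,1\}$, $H_*\in\R$ and a bounded function $p$, with $p(t)\in T(x_*(t))$ for all $t\in[t_0,t_1]$, satisfying the following conditions.
\begin{itemize}
\item[\rm(i)] Nontriviality: $(\lambda_0,H_*,p(t))\ne0$ for every $t$.
\item[\rm(ii)] Junction condition: $t\mapsto\Xi(x_*(t))^Tp(t)$ is Lipschitz on $[t_0,t_1]$. In particular $p$ is locally Lipschitz on each $I_j$, and for every $t$,
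\begin{equation}\label{snell}
P(x_*(t))\,p(s)=p(t)+O(|s-t|)\quad\mbox{as }s\to t .
\end{equation}
\item[\rm(iii)] Transversality:
$$(p(t_0),-p(t_1))\in\lambda_0\partial f(x_*(t_0),x_*(t_1))+N_{S_*}(x_*(t_0),x_*(t_1)).$$
\item[\rm(iv)] Euler adjoint inclusion: for each $j$ and almost every $t\in I_j$,
$$\dot p(t)\in\co\{\alpha:(\alpha,0,p(t))\in(\lambda_0\partial F+N_{G_j})(x_*(t),u_*(t),\dot x_*(t))\},$$
where $\dot p$ is the derivative of the restriction of $p$ to $I_j$.
\item[\rm(v)] Weierstrass condition and constancy of the Hamiltonian: for almost every $t$,
$$\max_{(u,v)\in Z(x_*(t))}\{\langle p(t),v\rangle-\lambda_0F(x_*(t),u,v)\}=H_*,$$
and the maximum is attained at $(u_*(t),\dot x_*(t))$.
\end{itemize}
If the problem is calm, one can take $\lambda_0=1$.
\end{thm}

By (i) and (v), $(\lambda_0,p(t))\ne0$ almost everywhere. Since $p$ is tangent to the strata, a multiplier that merely expresses the equations of a stratum does not satisfy (i). At an isolated junction, (\ref{snell}) and (v) are the familiar hybrid conditions: the tangential part of the adjoint and the Hamiltonian do not jump. Both NC and the conclusions depend on the stratification, which one should take as coarse as possible.

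\section{Frames for subanalytic systems}

The set $G$ is subanalytic when $\varphi$ is real analytic or semialgebraic and $U$ and $K_\varphi$ are subanalytic.

\begin{thm}\label{exist}
Suppose that $O$ and $G\cap(O\times\R^d)$ are bounded and subanalytic. Then $O$ has a definable stratification with a frame.
\end{thm}

Condition (\ref{F2}) involves all $z\in Z(x)$ at once. The following lemma reduces it to finitely many functions of $x$.

\begin{lemma}\label{finite}
Let $\Gamma\subset\R^n\times\R^d$ and $Y\subset\R^n$ be bounded and definable. There is a finite partition of $Y$ into definable $C^1$ submanifolds $A$, each carrying finitely many bounded definable $C^1$ functions $\theta_l$, such that
\begin{equation}\label{theta}
|\langle\alpha,e\rangle|\le|\beta|\sum_l|d\theta_l(x)e|
\end{equation}
whenever $x\in A$, $e\in T_xA$, $(x,z)\in\Gamma$ and $(\alpha,\beta)\in\hat N_\Gamma(x,z)$.
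\end{lemma}

\begin{proof}
We use induction on $\dim Y$, which allows us to discard definable subsets of smaller dimension. By cell decomposition we may work on a $C^1$ cell $A$ over which $\Gamma$ is a finite union of $C^1$ cells $W$, each projecting submersively onto $A$.

Let $\Omega(x)$ be the set of $\omega\in T_xA$ for which there are such a cell $W$, a point $(x,z)\in W$ and $\beta\in\bar B$ with $(\omega,\beta)\perp T_{(x,z)}W$. A Fr\'echet normal $(\alpha,\beta)$ to $\Gamma$ is orthogonal to the cell through its base point. So the projection of $\alpha$ onto $T_xA$ lies in $|\beta|\Omega(x)$; for $\beta=0$ this follows from submersivity.

Let $\omega(\cdot)$ be a definable selection of $\Omega$, and choose corresponding $W$, $z(x)$ and $\beta(x)$ definably. Outside a set of smaller dimension, $z(\cdot)$ is $C^1$ and its graph lies locally in the chosen cell. There $(e,dz(x)e)$ is tangent to that cell, so
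\begin{equation}\label{sel}
|\langle\omega(x),e\rangle|\le|dz(x)e|\qquad(e\in T_xA).
\end{equation}

We claim that $\Omega(x)$ is bounded outside a set of smaller dimension. Otherwise it is unbounded at every point of a compact coordinate cube in $A$. Choose definably $\omega(x,R)\in\Omega(x)$ with $|\omega(x,R)|\ge R$, and corresponding points $z(x,R)$. By (\ref{sel}), $|d_xz(x,R)|\ge R$ almost everywhere on the cube. But $z$ is bounded. On each segment parallel to a coordinate axis, each component of $z(\cdot,R)$ has a number of intervals of monotonicity that is bounded independently of the segment and of $R$. By Fubini's theorem $\int|d_xz(x,R)|\,dx$ is bounded in $R$, a contradiction.

We may now assume that $\Omega(x)$ is bounded and that its span has constant dimension $k$. If $k=0$ there is nothing to prove. Otherwise choose definably $\omega_1(x),\dots,\omega_k(x)\in\Omega(x)$ spanning a parallelepiped whose $k$-volume is at least half the supremum of all such volumes. By Cramer's rule, every element of $\Omega(x)$ is a combination of the $\omega_i(x)$ with coefficients in $[-2,2]$. Let $z_i$ correspond to $\omega_i$ as in (\ref{sel}), and take for $\theta_l$ the components of $2z_1,\dots,2z_k$.
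\end{proof}

Next we need vector fields along which the $\theta_l$ have bounded derivatives. Estimates of this kind occur in \cite{Par}. We deduce the one that we need from Proposition \ref{lip}.

\begin{proof}[Proof of Theorem \ref{exist}]
We descend from $X_n=O$. Suppose that $X_n,\dots,X_j$ have been constructed, with $X_j$ definable and $\dim X_j\le j$. Let $\Sigma'$ be the set of points near which $X_j$ is a $C^3$ submanifold of dimension $j$. It is open in $X_j$, and $\dim(X_j\setminus\Sigma')<j$. Let $G'$ be the reduced set over $\Sigma'$.

\emph{Step 1: auxiliary graphs.} Apply Lemma \ref{finite} to $(G',\Sigma')$ and to $(G_i,\Sigma_i)$ for $i>j$. On each resulting manifold $A$ put
$$\gamma(x):=\inf_{x'\in A}\Big\{|x-x'|+\Big(1+\sum_l|d\theta_l(x')|\Big)^{-1}\Big\}.$$
This function is definable and $1$-Lipschitz. It is positive by continuity of the $d\theta_l$, and it satisfies $\gamma\le1$ and $\gamma|d\theta_l|\le1$. Subdivide $A$ so that $\gamma$ is $C^1$ on each part. This preserves (\ref{theta}) and these bounds, and we call the parts $A$ again. Each function $g\in\{\gamma,\gamma\theta_l\}$ now has bounded differential on $A$, and $|g|/\gamma$ is bounded.

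Apply Proposition \ref{lip} in a large ball of $\R^{n+1}$ to the sets $X_j\times\{0\}$, $A\times\{0\}$ and the graphs of all these functions $g$. Let $X_{j-1}$ be the closure in $O$ of the union of $X_j\setminus\Sigma'$ and the pieces of dimension less than $j$ in $X_j\times\{0\}$, viewed in $\R^n$. Then $\dim X_{j-1}<j$, and $\Sigma_j$ is open in $\Sigma'$. For $y\in\Sigma_j$, the piece through $(y,0)$ has tangent space $T(y)\times\{0\}$.

\emph{Step 2: one field.} Let $y\in\Sigma_j$ and $e\in T(y)$. Take $V$ from Proposition \ref{lip} with $V(y,0)=(e,0)$, and let $L$ be its Lipschitz constant. Let $\xi(x)$ consist of the first $n$ components of $V(x,0)$. For $x\in A$, tangency gives
$$V(x,0)=(\xi(x),0),\qquad V(x,g(x))=(e',dg(x)e'),\qquad\xi(x),e'\in T_xA .$$
Hence $|e'-\xi(x)|$ and $|dg(x)e'|$ are at most $L|g(x)|$. It follows that
$$|dg(x)\xi(x)|\le L(1+|dg(x)|)\,|g(x)|\le c\,\gamma(x)$$
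with $c$ independent of $x$. Since $\gamma\,d\theta_l=d(\gamma\theta_l)-\theta_l\,d\gamma$, the numbers $d\theta_l(x)\xi(x)$ are bounded.

Thus $\xi$ is tangent to $\Sigma_i$ for all $i\ge j$. By (\ref{theta}), $|\langle\alpha,\xi(x)\rangle|\le c'|\beta|$ for all Fr\'echet normals to these $G_i$, with a single constant $c'$. Continuity of $\xi$ extends the inequality to limiting normals.

\emph{Step 3: finitely many fields.} For $y\in\Sigma_j$, Step 2 gives an $n\times n$ matrix $Q^y$ of such fields with $Q^y(y)=P(y)$. Choose a Lipschitz function $\chi^y\ge0$ that is positive at $y$ and supported in $O\setminus X_{j-1}$, so that $|Q^y-P|\le1/2$ on $\Sigma_j\cap\{\chi^y>0\}$. Countably many sets $\{\chi^{y_l}>0\}$ cover $\Sigma_j$. Put
$$Q_j:=\sum_lc_l\chi^{y_l}Q^{y_l},$$
with $c_l>0$ so small that the sup norms, the Lipschitz constants and the constants in (\ref{F2}) of the terms are summable. If $\Sigma_j=\emptyset$, put $Q_j=0$.

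On $\Sigma_j$ the matrix $Q_j(x)$ has range in $T(x)$ and is a positive multiple of a matrix within $1/2$ of $P(x)$. So its range is $T(x)$. It vanishes on $X_{j-1}$. Therefore it is tangent to all strata and satisfies (\ref{F2}), however the lower strata are chosen later. When the induction ends, $\Xi=(Q_0,\dots,Q_n)$ is a frame.
\end{proof}

\begin{corollary}\label{cormain}
Suppose that $O$ and $G\cap(O\times\R^d)$ are bounded and subanalytic. There is a stratification, depending only on $G$ and $O$, with the following property. For all locally Lipschitz $F,f$ and all closed $S$, the conclusions of Theorem \ref{main} hold at every $W^{1,1}$ local minimum in $O$ at which the problem is calm or NC holds.
\end{corollary}

\section{Optimal control of DAEs}

Corollary \ref{cormain} applies to every analytic or semialgebraic semi-explicit DAE with $(y,u)$ restricted to a compact subanalytic set. On a stratum with local defining equations $\psi(x)=0$, the reduced set is given by
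$$v=\phi(x,y,u),\quad h(x,y,u)=0,\quad\psi(x)=0,\quad\nabla\psi(x)\phi(x,y,u)=0,$$
together with that restriction. So (iv) and (v) are the conditions for the DAE with its hidden constraints, and (ii) links them when those constraints change.

For constraints on the state alone, no qualification is needed. The junction condition then also gives regularity.

\begin{corollary}
Let $C\subseteq\R^n$ be closed and subanalytic, for example the zero set of an analytic map of any rank. Let $F$ be locally Lipschitz. Let a Lipschitz arc $x_*$ be a $W^{1,1}$ local minimum of $\int F(x,\dot x)\,dt$ among arcs in $C$ with the same end points. Take $G=C\times R\bar B$ with $R>\|\dot x_*\|_\infty$, a ball $O$ containing the trajectory, and the stratification of Theorem \ref{exist}. Then the conclusions of Theorem \ref{main} hold with $\lambda_0=1$.

If $F(x,\cdot)$ is strongly convex, uniformly for $x\in O$, then there is a set $\mathcal T$ of full measure such that, for every $t\in\mathcal T$ and some $c_t$,
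$$|\dot x_*(s)-\dot x_*(t)|\le c_t|s-t|^{1/2}\qquad\mbox{for all }s\in\mathcal T.$$
\end{corollary}

\begin{proof}
For $x\in C$ and unit $\nu\in T(x)$ we have $\sigma(x,\nu)=R$, so NC holds. If $\lambda_0=0$, then (v) and $|\dot x_*|<R$ give $p=0$ a.e.\ and $H_*=0$, contrary to (i).

Let $\mathcal T$ be the set of times at which (v) holds. For $s\in\mathcal T$ the convex sum rule gives $\pi(s)\in\partial_vF(x_*(s),\dot x_*(s))$ with $P(x_*(s))\pi(s)=p(s)$. These subgradients are bounded. Fix $t\in\mathcal T$ and write $\dot x_*(t)=\Xi(x_*(t))\zeta$. By (ii) and (v),
\begin{align*}
\langle\pi(s),\dot x_*(t)\rangle&=\langle\Xi(x_*(s))^Tp(s),\zeta\rangle+O(|s-t|)\\
&=H_*+F(x_*(t),\dot x_*(t))+O(|s-t|).
\end{align*}
Also $\langle\pi(s),\dot x_*(s)\rangle=H_*+F(x_*(s),\dot x_*(s))$. Therefore
$$F(x_*(s),\dot x_*(t))-F(x_*(s),\dot x_*(s))-\langle\pi(s),\dot x_*(t)-\dot x_*(s)\rangle=O(|s-t|).$$
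The left side is at least a positive multiple of $|\dot x_*(t)-\dot x_*(s)|^2$.
\end{proof}

In concrete cases a frame can often be written down.

\begin{example}\label{excube}
Consider
$$\dot x=a(x,y)+u,\qquad0=y^3-x_n,\qquad u\in U'\times[-1,1],$$
where $U'\subset\R^{n-1}$ is compact, $a$ is locally Lipschitz and $|a_n|<1$. Condition (\ref{aubin}) fails on the hyperplane $x_n=0$.

Take this hyperplane and its complement as strata, and let $\Xi=\operatorname{diag}(1,\dots,1,x_n)$. When $x$ moves along a column of $\Xi$, the variable $y$ changes at a bounded rate. Keep $u$ fixed, except that $u_n=-a_n$ on the hyperplane. This gives curves of bounded speed in the reduced sets, and hence (\ref{F2}). NC holds because $1\pm a_n>0$.

So every $W^{1,1}$ local minimum has an adjoint with $p_1,\dots,p_{n-1}$ Lipschitz and $p_n$ bounded. No integrability of the coefficient $|x_n|^{-2/3}$ in the adjoint equation is required.
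\end{example}

\begin{example}\label{exfuller}
Minimize $\int_0^{t_1}\big(x_1^2+(x_3-x_4-x_1)^2\big)dt$ from $(1,0,1,0)$ to the origin, subject to
$$\dot x_1=x_2,\quad|\dot x_2|\le1,\quad|\dot x_3|,|\dot x_4|\le M,\quad x_3,x_4\ge0,\quad x_3x_4=0 .$$
Take $X_3=\{x_3x_4=0\}$, $X_2=\{x_3=x_4=0\}$ and $X_1=\emptyset$. Then $\operatorname{diag}(1,1,x_3,x_4)$ is a frame, and NC holds.

For large $t_1$ and $M$ the minimizer consists of Fuller's trajectory $(x_1,x_2)$ \cite{ZB}, with $x_3=\max(x_1,0)$ and $x_4=\max(-x_1,0)$. Since $x_1$ changes sign infinitely often, there are infinitely many junctions.
\end{example}

\section{Discussion of constraint qualifications}

We give some sufficient conditions for the hypotheses of Theorem \ref{main}. The WBCQ of \cite{LY} at a point $(x,u,v)\in G$ is the implication
$$\lambda\in N_{K_\varphi}(\varphi(x,u,v)),\ \ (\alpha,0,0)\in\partial\langle\lambda,\varphi\rangle(x,u,v)+\{0\}\times N_U(u)\times\{0\}\ \Longrightarrow\ \alpha=0 .$$
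The perturbed constraint map is $M_\varphi(\Theta)=\{(x,u,v):u\in U,\ \varphi(x,u,v)+\Theta\in K_\varphi\}$.

\begin{proposition}\label{cq}
\begin{itemize}
\item[\rm(a)] Suppose that the WBCQ holds and $M_\varphi$ is calm at every point of $G$ over the trajectory. Then, after shrinking $O$, the identity is a frame for the stratification with one stratum.
\item[\rm(b)] If $x_*$ stays in one stratum, of any dimension, then NC holds.
\item[\rm(c)] Suppose that there is $b>0$ such that, whenever $x\in O$ lies in the projection of $G$, every $v\in b\bar B$ occurs in some $(x,u,v)\in G$. Then NC holds for every stratification.
\item[\rm(d)] Suppose that the system is $\dot x\in\phi(x,u)-\partial g(x)$, $u\in U$, with $\phi$ locally Lipschitz, $g$ finite and convex, and $U$ compact. Let $F$ be independent of $v$, and let $S=\{x_0\}\times\R^n$. If $(x_*,u_*)$ is optimal among admissible pairs with $x$ uniformly close to $x_*$, then the problem is calm.
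\end{itemize}
\end{proposition}

\begin{proof}
(a) By calmness, every normal to $G$ has the multiplier form that appears in the WBCQ \cite{IO}. Hence (\ref{aubin}) holds over the trajectory. Compactness and the closed graph of $N_G$ give (\ref{F2}) over a neighborhood.

(b) A limit of unit tangent vectors to one stratum, at a point of that stratum, is tangent to it.

(c) We have $\sigma(x,\nu)\ge b$ for unit $\nu\in T(x)$.

(d) Let $(x,u,v)$ be as in the definition of calmness, and put $\Delta=\|\dot x-v\|_{L^1}+|x(t_0)-x_0|$. The cost is bounded, so only small $\Delta$ matters. Let $\tilde x$ solve the inclusion with control $u$ from $x_0$. While $\tilde x$ stays in $O$, monotonicity of $\partial g$ gives
$$\tfrac{d}{dt}|x-\tilde x|\le L|x-\tilde x|+|\dot x-v|\quad\mbox{a.e.}$$
By Gronwall's lemma $\tilde x$ exists on $[t_0,t_1]$ and $\|x-\tilde x\|_\infty\le c\Delta$. Compare with the admissible pair $(\tilde x,u)$.
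\end{proof}

Parts (a) and (b) recover the nontriviality, transversality, Euler and Weierstrass conditions of \cite[Theorem 4.1]{LY} for infinite radius. Minima of finite radius are not treated here.

For subanalytic $G$, part (c) allows singular state constraints and discontinuous velocity sets. It also allows a bounded, lower semicontinuous, subanalytic running cost $L(x,v)$, through the constraint $L(x,v)\le u\le M$ with $F=u$. On the other hand, NC fails at a crossing that no control can reverse. There Theorem \ref{main} applies only through calmness, as in (d).

Some qualification is necessary, even for the algebraic equation of Example \ref{excube}.

\begin{example}
Minimize $\int_{-3}^3y\,dt$ subject to
$$\dot x=y^2,\qquad0=y^3-x,\qquad x(-3)=-1,\quad x(3)=1 .$$
Every solution has $x$ nondecreasing and $\dot y=1/3$ where $x\ne0$. So $y_*=t/3$ gives the only admissible pair. For any stratification, (v) reads
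$$p\,y_*^2-\lambda_0y_*=H_*\quad\mbox{a.e.}$$
If $p$ is bounded, letting $t\to0$ gives $H_*=0$. Dividing by $y_*$ then gives $\lambda_0=0$, and so $p=0$ a.e. Thus (i) fails. The map $M_\varphi$ is calm here, since the full Jacobian of $\varphi$ is surjective.
\end{example}

\appendix
\section{Appendix: Proof of Theorem \ref{main}}

We vary the trajectory by the flows of the frame, which preserve the stratum occupied at each time. Outside a set of times of small measure, this gives a problem covered by Proposition \ref{mp}. On the remaining times we use only an upper bound, whose constant does not depend on that set.

Multiply $\Xi$ by a Lipschitz function that is positive on $O$, equals $1$ on the trajectory and vanishes outside $O$. We may thus assume that all frames below are Lipschitz on $\R^n$ and vanish outside $O$. For $x\in\Sigma_j$ put
$$\delta(x):=d\big(x,X_{j-1}\cup(\R^n\setminus O)\big)>0 .$$

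\subsection*{Flows and smoothing}

For $\zeta\in\R^r$, let $\Psi(\zeta,\cdot)$ be the time-one map of the equation $x'=\Xi(x)\zeta$.

\begin{lemma}\label{flow}
Let $\Xi$ be a frame with constant $\kappa$, and let $|\zeta|\le1$. Then $\Psi(\zeta,\cdot)$ preserves every stratum. For $x\in O$ and $z\in Z(x)$, each of the numbers
$$|\Psi(\zeta,x)-x|,\qquad|\log\delta(\Psi(\zeta,x))-\log\delta(x)|,\qquad d\big(z,Z(\Psi(\zeta,x))\big)$$
is at most $\kappa|\zeta|$. If $\zeta(\cdot)$ and $\bar x(\cdot)$ are arcs with $|\zeta|\le1$, then $x=\Psi(\zeta,\bar x)$ is an arc and
$$|\dot x-\dot{\bar x}|\le\kappa e^\kappa\big(|\dot\zeta|+|\zeta||\dot{\bar x}|\big)\quad\mbox{a.e.}$$
\end{lemma}

\begin{proof}
Points outside $O$ are fixed. By tangency and uniqueness, an integral curve in $O$ stays locally in its stratum. Hence it stays there for all time.

The bound on $|\Psi(\zeta,x)-x|$ is clear. By Gronwall's lemma, $\Psi$ is $\kappa e^\kappa$-Lipschitz in $\zeta$, and $\Psi(\zeta,\cdot)-\mathrm{id}$ is $(e^{\kappa|\zeta|}-1)$-Lipschitz. This gives the assertion on arcs. It also gives the bound on $\log\delta$, because $\Psi(\zeta,\cdot)$ and its inverse $\Psi(-\zeta,\cdot)$ preserve $X_{j-1}\cup(\R^n\setminus O)$.

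For the third number, let $x\in\Sigma_j$. Consider the differential inclusion in $(x,z)$ with right side $\{\Xi(x)\zeta\}\times\kappa|\zeta|\bar B$. Where $x\notin O\setminus X_{j-1}$, enlarge the right side to its convex hull with $0$. The result is bounded and upper semicontinuous, with compact convex values. By (\ref{F2}), every proximal normal to the closure of $G_j$ has nonpositive inner product with some velocity. So this closure is weakly invariant \cite[Section 4.2]{CLSW}. A trajectory in it starting from $(x,z)$ has first component $s\mapsto\Psi(s\zeta,x)\in\Sigma_j$. Its second component at $s=1$ is the required point of $Z(\Psi(\zeta,x))$.
\end{proof}

\begin{lemma}\label{smooth}
Let $\Xi$ be a frame with constant $\kappa$, and let $C_j\subseteq\Sigma_j$ be compact. Then $\Xi$ is a uniform limit of frames with constant $6\kappa$ whose restrictions to $\Sigma_j$ are $C^2$ near $C_j$, for every $j$.
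\end{lemma}

\begin{proof}
Let $A_j$ be a bounded Lipschitz matrix function on $\R^n$ that equals $\Xi^+$ on a neighborhood of $C_j$ in $\Sigma_j$. On that neighborhood $\Xi A_j=P$. Choose smooth cutoffs $0\le\chi_j\le1$ with disjoint compact supports, such that $\chi_j=1$ near $C_j$ and $|\Xi A_j|\le2$ on the support of $\chi_j$. Let $\Xi^s$ be a mollification of $\Xi$ at scale $s$, and put
$$\tilde\Xi:=\Xi\Big(I+\sum_j\chi_jA_j(\Xi^s-\Xi)\Big).$$
The second factor tends uniformly to $I$ as $s\to0$. Thus (\ref{F1}) holds for small $s$, and so does (\ref{F2}) with $2\kappa$. The difference $\Xi^s-\Xi$ is $2\kappa$-Lipschitz and is $O(s)$. So $\tilde\Xi$ has Lipschitz constant at most $5\kappa+O(s)$. On $\Sigma_j$ near $C_j$ we have $\tilde\Xi=P\,\Xi^s$, which is $C^2$.
\end{proof}

From now on $\kappa$ is a common constant for $\Xi$ and these approximations. The letter $c$ denotes constants that depend only on $\kappa$ and the data of the problem.

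\subsection*{The space of competitors}

Choose $\rho>0$ so that the closed $\rho$-neighborhood of the trajectory lies in $O$, and $\rho<\delta(x_*(t_i))$ for $i=0,1$. Let $\mathcal A$ consist of the triples $a=(x,z,w)$, where $x$ is an arc, $z=(u,v)$ is measurable and $w\in L^1$, such that
$$\|x-x_*\|_\infty\le\rho,\qquad x(t_i)\in\Sigma_{j(t_i)}\ \ (i=0,1),\qquad(x(t),z(t))\in G_{j(t)}\ \mbox{ a.e.},$$
$$w\ge\tfrac12\ \mbox{ a.e.},\qquad\int_{t_0}^{t_1}w\,dt=t_1-t_0 .$$
The function $w$ is the speed of a change of time. Define a metric by
\begin{align*}
\dist(a,a'):={}&\|x-x'\|_{1,1}+\|z-z'\|_{L^1}+\|w-w'\|_{L^1}\\
&+\int_{t_0}^{t_1}\min\{1,|\log\delta(x)-\log\delta(x')|\}\,dt .
\end{align*}
This space is complete. Indeed, along a subsequence of a Cauchy sequence, $\log\delta(x(t))$ has a finite limit for almost every $t$. So the limit arc lies in $\Sigma_{j(t)}$ almost everywhere, and $G_j$ is closed over $\Sigma_j$. The other constraints are closed.

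Put
\begin{align*}
J(a)&:=\int_{t_0}^{t_1}wF(x,z)\,dt+f(x(t_0),x(t_1)),\\
D(a)&:=\|\dot x-wv\|_{L^1}+d_{S_*}(x(t_0),x(t_1)).
\end{align*}
Both are continuous on $\mathcal A$, and $J$ is bounded. The point $a_*:=(x_*,(u_*,\dot x_*),1)$ lies in $\mathcal A$, and $D(a_*)=0$.

Let $\tau(t)=t_0+\int_{t_0}^tw$ and $(\hat x,\hat z)=(x,z)\circ\tau^{-1}$. Then $(\hat x,\hat z)\in G$ a.e., its cost is $J(a)$, and $\|\dot{\hat x}-\hat v\|_{L^1}=\|\dot x-wv\|_{L^1}$. For every continuous $g$,
$$\|\dot{\hat x}-\dot x_*\|_{L^1}\le\|\dot x-g\|_{L^1}+\|g-w\,(g\circ\tau)\|_{L^1}+\|g-\dot x_*\|_{L^1}.$$
Taking $g$ close to $\dot x_*$ shows that $\|\hat x-x_*\|_{1,1}\to0$ as $a\to a_*$. Consequently,
\begin{equation}\label{opt}
D(a)=0\ \Longrightarrow\ J(a)\ge J(a_*)\qquad\mbox{for $a$ near $a_*$}.
\end{equation}
If the problem is calm, the same argument and $d_S\le d_{S_*}$ show that $a_*$ is a local minimizer of $\mu J+D$ for some $\mu\in(0,1]$.

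\subsection*{Approximate multipliers}

For $(x,z)\in G_j$ and $\mu,\epsilon\ge0$ let
$$\mathcal E(x,z,p,\mu,\epsilon):=\big\{\alpha\in T(x):d\big((\alpha,0,p),\ \mu\partial F(x,z)+N_{G_j}(x,z)\big)\le\epsilon\big\}.$$
By (\ref{F2}), its elements satisfy
\begin{equation}\label{Ebound}
|\Xi(x)^T\alpha|\le c(|p|+\mu+\epsilon).
\end{equation}
Hence, for $(x,z)$ in a fixed $G_j$, the map $\mathcal E$ is locally bounded and has closed graph.

\begin{lemma}\label{approx}
Let $\mu,\epsilon\in[0,1]$. Let $\bar a=(\bar x,\bar z,\bar w)$, with $\|\bar x-x_*\|_\infty<\rho$, be a local minimizer on $\mathcal A$ of $\mu J+D+\epsilon\dist(\cdot,\bar a)$. Put $m=1+\bar w+|\dot{\bar x}|$.

Let $E\subseteq[t_0,t_1]$ be a measurable set on which $m$ is bounded and which meets $\{\bar w>1/2\}$ in positive measure. Suppose that $\bar x(t)\in C_{j(t)}$ for $t\in E\cup\{t_0,t_1\}$, where $C_j\subseteq\Sigma_j$ is compact and $\Xi|_{\Sigma_j}$ is $C^2$ near $C_j$. Write $Y(t)=\Xi(\bar x(t))$.

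Then there are an arc $q$ and a number $\bar H$, with $|\bar H|\le c$, $|q|\le c$ and $|\dot q|\le cm$, such that
\begin{equation}\label{atrans}
(q(t_0),-q(t_1))\in\big(Y(t_0)^Tg_0,\,Y(t_1)^Tg_1\big)+c\epsilon\bar B
\end{equation}
for some $(g_0,g_1)\in(\mu\partial f+\partial d_{S_*})(\bar x(t_0),\bar x(t_1))$. For almost every $t\in E$ there is a unique $p(t)\in T(\bar x(t))$ with $q=Y^Tp$, and it satisfies:
\begin{itemize}
\item[\rm(a)] $|p|\le2$, and $|p|\ge1-\epsilon$ if $\dot{\bar x}\ne\bar w\bar v$;
\item[\rm(b)] $\dot q-\dot Y^Tp\in\bar w\,Y^T\co\mathcal E(\bar x,\bar z,p,\mu,c\epsilon)+c\epsilon m\bar B$;
\item[\rm(c)] $\langle p,v\rangle-\mu F(\bar x,z)\le\bar H+c\epsilon$ for all $z=(u,v)\in Z(\bar x)$;
\item[\rm(d)] $\langle p,\bar v\rangle-\mu F(\bar x,\bar z)\ge\bar H-c\epsilon$ if $\bar w>1/2$.
\end{itemize}
The constant $c$ does not depend on $\bar a$, $E$, the sets $C_j$ or the second derivatives of $\Xi$.
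\end{lemma}

\begin{proof}
\emph{Step 1: an auxiliary problem.} For $t\in E$ put
$$x(t,\zeta):=\Psi(\zeta,\bar x(t)),\qquad b(t,\zeta,\eta):=\nabla_\zeta\Psi(\zeta,\bar x(t))\,\eta+\nabla_x\Psi(\zeta,\bar x(t))\,\dot{\bar x}(t),$$
with derivatives taken along the stratum. For small $\zeta$, uniformly on $E$, these maps are $C^1$ in $(\zeta,\eta)$, and $x(t,\cdot)$ is a submersion into $\Sigma_{j(t)}$. At $\zeta=\eta=0$, for almost every $t\in E$,
\begin{equation}\label{der}
b=\dot{\bar x},\qquad\nabla_\zeta x=\nabla_\eta b=Y,\qquad\nabla_\zeta b=\dot Y .
\end{equation}

The auxiliary problem has state $(\zeta,\omega,\tau)$, whose velocity we call $(\eta,z,w)$. The end point constraints are $\tau(t_i)=t_i$ for $i=0,1$. The end point cost is
$$(\mu f+d_{S_*})\big(\Psi(\zeta(t_0),\bar x(t_0)),\Psi(\zeta(t_1),\bar x(t_1))\big)+\epsilon\kappa|\zeta(t_0)| .$$
For $t\in E$ the constraints are $(x(t,\zeta),z)\in G_{j(t)}$ and $w\ge1/2$. With $\bar P=P(\bar x(t))$, the integrand there is
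\begin{align*}
\Lambda:={}&\mu wF(x(t,\zeta),z)+|\bar P(b-wv)|+M|\zeta|^2\\
&+\epsilon\big(|b-\dot{\bar x}|+|z-\bar z|+|w-\bar w|+\kappa|\zeta|\big).
\end{align*}
For $t\notin E$ the constraints are $z=\bar z(t)$ and $w=\bar w(t)$, and the integrand is
$$\Lambda:=c(|\eta|+m(t)|\zeta|).$$
The reference arc has $\zeta=0$ and velocity $(0,\bar z,\bar w)$. Fix a radius $R$, to be taken large in Step 3. We claim that, for large $M$, the reference arc is a local minimum in the sense of Proposition \ref{mp}.

Given a nearby admissible arc, put $x(t)=\Psi(\zeta(t),\bar x(t))$. On $E$, keep $(z,w)$. There $\dot x=b$ a.e., and $b-wv\in T(x(t))$. The space $T(x(t))$ makes an angle $O(|\zeta|)$ with $T(\bar x(t))$, and $b-wv$ is bounded. Hence
$$|b-wv|\le|\bar P(b-wv)|+M|\zeta|^2$$
for a suitable $M$ depending on $E$, $\Xi$ and $R$.

Off $E$, keep $\bar w$. By Lemma \ref{flow} and measurable selection, replace $\bar z(t)$ by a point of $Z(x(t))$ within $\kappa|\zeta(t)|$ of it. By the same lemma, the integrand of $\mu J+D+\epsilon\dist(\cdot,\bar a)$ increases there by at most $c(|\dot\zeta|+m|\zeta|)$.

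We obtain an element of $\mathcal A$ close to $\bar a$; the state $\omega$ ensures that $z$ is close in $L^1$. The increase of its cost is at most the increase of the auxiliary cost. This proves the claim.

For $t\in E$, normals to the constraint set have $(\zeta,z)$-components $(\nabla_\zeta x^T\alpha,\beta)$ with $(\alpha,\beta)\in N_{G_{j(t)}}$, by \cite[Exercise 6.7]{RW} in a chart. Their $\omega$, $\tau$ and $\eta$ components vanish. The bounded slope hypothesis therefore follows from (\ref{F1}), (\ref{F2}) and the compactness of the $C_j$. Off $E$ it is trivial. The Lipschitz constant of $\Lambda$ is bounded on $E$ and is at most $cm$ elsewhere.

Proposition \ref{mp} gives $\lambda$ and an adjoint of the form $(q,0,-\bar H)$, with $\bar H$ constant. If $\lambda=0$, maximization in $\eta$ gives $q=0$, and maximization in $w$ on $E\cap\{\bar w>1/2\}$ gives $\bar H=0$. Hence $\lambda=1$. The transversality condition gives (\ref{atrans}).

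\emph{Step 2: the Euler inclusion.} Off $E$ it gives $|q|\le c$ and $|\dot q|\le cm$. On $E$, the sum and chain rules and (\ref{der}) show that $\dot q$ is a convex combination of vectors $\gamma$ for which
\begin{align*}
\gamma&\in Y^T(\mu\bar wg_x+\alpha)+\dot Y^T(\pi+e)+\kappa\epsilon\bar B,\\
q&=Y^T(\pi+e),\\
(0,\bar w\pi)&\in\mu\bar wg_z+\beta+\epsilon\bar B .
\end{align*}
Here $(g_x,g_z)\in\partial F(\bar x,\bar z)$, $(\alpha,\beta)\in N_{G_{j(t)}}(\bar x,\bar z)$, $|e|\le\epsilon$ and $\pi\in T(\bar x)\cap\bar B$. Moreover $|\pi|=1$ if $\dot{\bar x}\ne\bar w\bar v$.

Since $Y^T$ is injective on $T(\bar x)$, the vector $p=\pi+\bar Pe$ equals $(Y^+)^Tq$. It is therefore measurable and is the same for all $\gamma$. This gives (a). By (\ref{inv}) and $\bar w\ge1/2$,
$$\bar P(\mu g_x+\alpha/\bar w)\in\mathcal E(\bar x,\bar z,p,\mu,3\epsilon).$$
Since $|\dot Y|\le\kappa m$, we obtain (b). With (\ref{Ebound}), this gives the bounds on $q$ and $\dot q$ on $E$.

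\emph{Step 3: the Weierstrass condition.} For $t\in E$, $z\in Z(\bar x)$ and $1/2\le w\le\bar w+1$, take
$$\eta=Y^+(wv-\bar w\bar v).$$
This leaves $b-wv$ unchanged. These choices are uniformly bounded on $E$, so $R$ can be fixed in advance to allow them all. With $\mathcal H(z)=\langle p,v\rangle-\mu F(\bar x,z)$ we obtain
$$w(\mathcal H(z)-\bar H)\le\bar w(\mathcal H(\bar z)-\bar H)+\epsilon\big(|wv-\bar w\bar v|+|z-\bar z|+|w-\bar w|\big).$$
The choice $w=\bar w$ gives $\mathcal H(z)\le\mathcal H(\bar z)+c\epsilon$. The choice $z=\bar z$, $w=\bar w+1$ gives $\mathcal H(\bar z)\le\bar H+c\epsilon$. Together they give (c). The choice $z=\bar z$, $w=1/2$ gives (d). Finally (a), (c) and (d) give $|\bar H|\le c$.
\end{proof}

\subsection*{Passage to the limit}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: two cases.} In Case I, $a_*$ is a local minimizer of $\mu J+D$ for some $\mu\in(0,1]$. This holds if the problem is calm. Put $a_k=a_*$, $\mu_k=\mu$ and $\epsilon_k=0$.

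In Case II there is no such $\mu$, so NC holds by hypothesis. Put $\mu=0$, $\mu_k=k^{-2}$ and $\epsilon_k=k^{-1}$. There is $a_k'$ within $1/k$ of $a_*$ with
$$(\mu_kJ+D)(a_k')<\mu_kJ(a_*)\le\inf_{\mathcal A}(\mu_kJ+D)+ck^{-2}.$$
Ekeland's principle gives $a_k$ within $c/k$ of $a_k'$ that has no larger value and minimizes $\mu_kJ+D+\epsilon_k\dist(\cdot,a_k)$. By (\ref{opt}), $D(a_k)>0$ for large $k$.

In both cases $a_k=(x_k,z_k,w_k)\to a_*$. Passing to a subsequence, we may assume that $\dot x_k$, $z_k$ and $w_k$ converge almost everywhere, and that $1+w_k+|\dot x_k|$ is bounded by one integrable function.

Choose sets $E_k$, with complements of measure less than $2^{-k}$, on which $w_k$, $\dot x_k$ and $1/\delta(x_k)$ are bounded. Take them large enough to meet $\{w_k>1/2\}$ in positive measure. Do the same for $\{\dot x_k\ne w_kv_k\}$ if that set has positive measure. Lemma \ref{smooth} provides frames $\Xi_k\to\Xi$ to which Lemma \ref{approx} applies. Let $Y_k,q_k,H_k,p_k$ be the resulting objects, with $p_k=0$ off $E_k$.

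\emph{Step 2: the adjoint.} Along a subsequence, $H_k\to H_*$, $q_k\to q$ uniformly, and $\dot q_k\to\dot q$ weakly in $L^1$. Likewise $Y_k\to Y:=\Xi(x_*)$ uniformly, and $\dot Y_k\to\dot Y$ weakly in $L^1$.

Almost every $t$ lies in $E_k$ for all large $k$, and $x_k(t)\to x_*(t)$ within one stratum. For such $t$, the vectors $p_k(t)$ converge to the unique $p(t)\in T(x_*(t))$ with
$$q(t)=Y(t)^Tp(t).$$
Any other $t$ is a limit of such times $s_i$. Define $p(t)$ by projecting a cluster point of $p(s_i)$ onto $T(x_*(t))$. Then $q=Y^Tp$ and $|p|\le2$ everywhere.

We verify the conclusions with $\mu$ in place of $\lambda_0$. In Case I we then divide $(\mu,H_*,p)$ by $\mu$.

\emph{Step 3: conditions (ii)--(v).} The map $Z$ is pseudo-Lipschitz on each stratum, so every point of $Z(x_*(t))$ is a limit of points of $Z(x_k(t))$. Since $w_k\to1$ a.e., parts (c) and (d) of Lemma \ref{approx} give (v).

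Letting $k\to\infty$ in (\ref{atrans}) gives (iii) up to a vector orthogonal to $T(x_*(t_0))\times T(x_*(t_1))$. By (\ref{inv}), this vector is absorbed in $N_{S_*}$.

Since $p_k\to p$ boundedly almost everywhere, the functions
$$r_k:=1_{E_k}(\dot q_k-\dot Y_k^Tp_k)$$
converge weakly in $L^1$ to $\dot q-\dot Y^Tp$. By part (b) and the properties of $\mathcal E$, the distance from $r_k(t)$ to the compact convex set on the right below tends to zero for almost every $t$. Mazur's lemma gives
\begin{equation}\label{limE}
\dot q-\dot Y^Tp\in Y^T\co\mathcal E(x_*,(u_*,\dot x_*),p,\mu,0)\quad\mbox{a.e.}
\end{equation}
By (\ref{Ebound}) and the boundedness of $\dot x_*$,
\begin{equation}\label{gron}
|\dot q|\le c(|p|+\mu)\quad\mbox{a.e.}
\end{equation}
So $q$ is Lipschitz, and $p=(Y^+)^Tq$ is locally Lipschitz on each $I_j$. The identity
$$Y(t)^T(p(s)-p(t))=q(s)-q(t)+(Y(t)-Y(s))^Tp(s)$$
gives (\ref{snell}). This proves (ii).

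Differentiating $q=Y^Tp$ along $I_j$ shows that the left side of (\ref{limE}) is $Y^T\dot p$. Hence $P(x_*)\dot p\in\co\mathcal E$, and (iv) follows from (\ref{inv}).

\emph{Step 4: nontriviality.} Only Case II needs a proof. Suppose first that $H_*=0$ and $q\equiv0$. Since $D(a_k)>0$, one of the following occurs for infinitely many $k$.

The first possibility is that the end points of $x_k$ have positive distance from $S_*$. The subgradient of $d_{S_*}$ in (\ref{atrans}) is then a unit secant of the manifold $\Sigma_{j(t_0)}\times\Sigma_{j(t_1)}$. Both ends of this secant tend to $(x_*(t_0),x_*(t_1))$. Its cluster points are unit tangent vectors, so $(q(t_0),q(t_1))\ne0$ by (\ref{F1}). This is a contradiction.

The second possibility is that $\dot x_k\ne w_kv_k$ on a set of positive measure. By the choice of $E_k$, there is $s_k\in E_k$ at which $|p_k(s_k)|\ge1-\epsilon_k$ and part (c) holds. Along a subsequence, $s_k\to t$ and $\nu_k:=p_k(s_k)/|p_k(s_k)|\to\nu$. From $q_k(s_k)\to0$ we get $Y(t)^T\nu=0$, that is, $\nu\perp T(x_*(t))$. Moreover
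$$\sigma(x_k(s_k),\nu_k)\le\frac{H_k+c\epsilon_k+c\mu_k}{|p_k(s_k)|}\to0 .$$
This contradicts NC.

Thus $H_*\ne0$ or $q\not\equiv0$. If $H_*\neq0$, then (i) holds. If $H_*=0$, then (v) gives $\sigma(x_*,p)=0$ a.e. It follows that $|p|\le K'|q|$ a.e.\ for some $K'$. Indeed, otherwise the vectors $p/|p|$, along a sequence of times with $|q|/|p|\to0$, would violate NC. By (\ref{gron}) and Gronwall's lemma, $q$ vanishes nowhere. Hence $p(t)\ne0$ for every $t$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BBC} G. Barles, A. Briani and E. Chasseigne, A Bellman approach for regional optimal control problems in $\R^N$, SIAM J. Control Optim. 52 (2014).

\bibitem{BBT} G. Barles, A. Briani and E. Tr\'elat, Value function for regional control problems via dynamic programming and Pontryagin maximum principle, Math. Control Relat. Fields 8 (2018).

\bibitem{BBB} T. Bayen, A. Bouali and L. Bourdin, The hybrid maximum principle for optimal control problems with spatially heterogeneous dynamics is a consequence of a Pontryagin maximum principle for $L^1_\square$-local solutions, SIAM J. Control Optim. 62 (2024).

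\bibitem{BC} J. Becerril and K. Cortez, Nondegeneracy conditions for control problems with nonregular mixed constraints, arXiv:2608.13834.

\bibitem{BH} A. Bressan and Y. Hong, Optimal control problems on stratified domains, Netw. Heterog. Media 2 (2007).

\bibitem{Clarke} F. H. Clarke, Optimization and Nonsmooth Analysis, Wiley, 1983.

\bibitem{CP} F. H. Clarke and M. R. de Pinho, Optimal control problems with mixed constraints, SIAM J. Control Optim. 48 (2010).

\bibitem{CLSW} F. H. Clarke, Yu. S. Ledyaev, R. J. Stern and P. R. Wolenski, Nonsmooth Analysis and Control Theory, Springer, 1998.

\bibitem{CV} F. H. Clarke and R. B. Vinter, Optimal multiprocesses, SIAM J. Control Optim. 27 (1989).

\bibitem{PV} M. R. de Pinho and R. B. Vinter, Necessary conditions for optimal control problems involving nonlinear differential algebraic equations, J. Math. Anal. Appl. 212 (1997).

\bibitem{DL} E. N. Devdariani and Yu. S. Ledyaev, Maximum principle for implicit control systems, Appl. Math. Optim. 40 (1999).

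\bibitem{DO} A. V. Dmitruk and N. P. Osmolovskii, Local minimum principle for an optimal control problem with a nonregular mixed constraint, arXiv:2202.01707.

\bibitem{DM} L. van den Dries and C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996).

\bibitem{Gerdts} M. Gerdts, Optimal Control of ODEs and DAEs, De Gruyter, 2012.

\bibitem{GY} L. Guo and J. J. Ye, Necessary optimality conditions for optimal control problems with equilibrium constraints, SIAM J. Control Optim. 54 (2016); numbering as in arXiv:1605.00158.

\bibitem{Ioffe} A. D. Ioffe, Critical values of set-valued maps with stratifiable graphs. Extensions of Sard and Smale--Sard theorems, Proc. Amer. Math. Soc. 136 (2008).

\bibitem{IO} A. D. Ioffe and J. V. Outrata, On metric and calmness qualification conditions in subdifferential calculus, Set-Valued Anal. 16 (2008).

\bibitem{KM} P. Kunkel and V. Mehrmann, Optimal control for unstructured nonlinear differential-algebraic equations of arbitrary index, Math. Control Signals Systems 20 (2008).

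\bibitem{LY} A. Li and J. J. Ye, Necessary optimality conditions for implicit control systems with applications to control of differential algebraic equations, arXiv:1709.01392.

\bibitem{MO} R. B. Moreira and V. A. de Oliveira, A new constraint qualification for mixed constrained optimal control, arXiv:2605.16021.

\bibitem{Mos} T. Mostowski, Lipschitz equisingularity, Dissertationes Math. 243 (1985).

\bibitem{NV} N. Nguyen and G. Valette, Lipschitz stratifications in o-minimal structures, Ann. Sci. \'Ec. Norm. Sup\'er. 49 (2016).

\bibitem{Par} A. Parusi\'nski, Lipschitz stratification of subanalytic sets, Ann. Sci. \'Ec. Norm. Sup\'er. 27 (1994).

\bibitem{RR} P. J. Rabier and W. C. Rheinboldt, A geometric treatment of implicit differential-algebraic equations, J. Differential Equations 109 (1994).

\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, Variational Analysis, Springer, 1998.

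\bibitem{ZB} M. I. Zelikin and V. F. Borisov, Theory of Chattering Control, Birkh\"auser, 1994.

\end{thebibliography}
\end{document}
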